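# The Components of the Active-Set-Transition-Graph for Convex Quadratic Problems with Bound Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a strictly convex quadratic problem with one-sided bounds on $n$ variables, the semismooth Newton method assigns a successor to each of the $2^n$ active sets. Hungerländer and Rendl drew the resulting transition graph for small instances and conjectured that it is a complete binary tree for a classical family of examples. We ask which shapes this graph can have.

We show that a finite directed graph is a union of components of a transition graph, in a suitable dimension, if and only if every node has one successor and an even number of predecessors, there is at most one loop, and there is no cycle of length two. For each $n\ge3$, the number of starting sets from which the method terminates takes precisely the values $2,4,\dots,2^n-6$ and $2^n$. We also prove the conjecture of Hungerländer and Rendl. Finally, there are always at least $n$ pairs of active sets that differ in one index and have the same successor. Hence the cube tilings associated with nondegenerate instances satisfy Keller's conjecture.

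**Key words.** primal-dual active set methods, semismooth Newton method, quadratic programming, cycling, unique sink orientations

## 1 Introduction

Let $Q$ be a symmetric positive definite $n\times n$ matrix and let $b,q\in\mathbb R^n$. Our subject is the problem

$$\min_x\ J(x)=\tfrac12x^\top Qx+q^\top x\quad\text{subject to}\quad x\le b,\tag{1}$$

together with the primal-dual active set method of Bergounioux et al. [2]. Hintermüller et al. [8] identified it as a semismooth Newton method, and we follow Hungerländer and Rendl [9] in calling it the SN-method.

An iteration depends only on the current active set. All runs on a given instance are therefore recorded in one directed graph, with an arc from each active set to its successor. This is the *active-set-transition-graph* of [9]. One of its components, which we call the *basin*, consists of the starting sets from which the method terminates. Every other component leads into a cycle.

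Earlier work mostly concerns whether this graph is connected. It is connected for M-matrices and their small perturbations [8], and under a diagonal dominance condition, see Kunisch and Rendl [11]. Ben Gharbia and Gilbert [1] treat P-matrices that need not be symmetric. They construct cycles of every length from three on and exclude cycles of length two. Curtis et al. [4] give a symmetric cycling example of order three. Safeguards against cycling are developed in [4, 9, 10].

Hungerländer and Rendl [9] also look at the graph as a whole. They report that six of the eight starting sets fail in the example from [4], and about half of them in an example of order twelve. For a family that goes back to Fathi [5] they find a complete binary tree when $n\le5$, and they conjecture the same for all $n$.

A second line of research views the active sets as the vertices of an oriented cube. These *unique sink orientations* are due to Stickney and Watson [18] and Szabó and Welzl [19]. In this setting the SN-method is the bottom antipodal algorithm studied by Schurr and Szabó [17]. Only a tiny fraction of the orientations come from matrices, see Foniok et al. [6], so abstract constructions do not automatically apply to (1). Gao et al. [7] establish an acyclicity property of those that come from symmetric matrices.

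The aim of the present paper is to determine which graphs the SN-method can produce. Our starting point is that every node in Figures 1 and 2 of [9] has either zero or two predecessors. In general the number of predecessors is even. For nondegenerate data this follows from the classical parity theory of linear complementarity problems, see Murty [14]. Our main contribution is the converse: apart from the restrictions on cycles of length one and two, parity is the only constraint on the components. We prove the following.

- Every finite directed graph with out-degrees one, even in-degrees, at most one loop and no cycle of length two is a union of components of a transition graph. A graph with $N$ nodes needs at most $N+3$ variables (Theorem 10).
- In each dimension $n\ge3$ the possible sizes of the basin are exactly $2,4,\dots,2^n-6$ and $2^n$ (Theorem 12).
- For every $k<n$, some active set of size $k$ has the same successor as one of its supersets of size $k+1$ (Theorem 13).
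- The binary tree conjecture of [9] holds for all $n$ (Proposition 3).

The instances behind the first two results are nondegenerate and have condition number below 768. The difficulty in constructing them lies in excluding all unwanted predecessors among the exponentially many active sets.

Section 2 recalls the method and treats three examples. Section 3 derives the necessary conditions, and Section 4 shows that they are sufficient. Section 5 deals with the size of the basin and Section 6 with neighbouring sets. The appendix gives the parity law for box constraints.

**Notation:** We write $\mathcal N=\{1,\dots,n\}$. Subvectors and submatrices are denoted by $x_{\mathcal A}$ and $Q_{\mathcal A,\mathcal B}$, with $Q_{\mathcal A}=Q_{\mathcal A,\mathcal A}$. The identity matrix is $I$, the unit vectors are $e_i$, and $e$ is the all-ones vector. Components of directed graphs are weakly connected components. A node with a loop counts as one of its own predecessors.

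## 2 The SN-method and its transition graph

After a translation we may assume $b=0$. We put $r=-q$ and call $(Q,r)$ an *instance*. For $\mathcal A\subseteq\mathcal N$ and $\mathcal I=\mathcal N\setminus\mathcal A$, the system

$$KKT(\mathcal A)\qquad Qx+\alpha=r,\quad x_{\mathcal A}=0,\quad\alpha_{\mathcal I}=0$$

has a unique solution $x(\mathcal A),\alpha(\mathcal A)$. The set $\mathcal A$ is *optimal* if $x(\mathcal A)\le0\le\alpha(\mathcal A)$. With $y(\mathcal A)=x(\mathcal A)+\alpha(\mathcal A)$, the successor of $\mathcal A$ is

$$\Phi(\mathcal A)=\Phi_{Q,r}(\mathcal A):=\{i:y_i(\mathcal A)>0\}.\tag{2}$$

The SN-method applies $\Phi$ until it meets an optimal set. The transition graph has the arcs $\mathcal A\to\Phi(\mathcal A)$ for all $\mathcal A\subseteq\mathcal N$.

An instance is *nondegenerate* if no $y_i(\mathcal A)$ is zero. Such instances form an open dense set on which $\Phi$ is locally constant. Multiplying $r$ by a positive number does not change $\Phi$. For a nondegenerate instance, replacing $r$ by $-r$ replaces every $\Phi(\mathcal A)$ by its complement.

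For $i\notin\mathcal I$ define the linear form

$$\ell_{i,\mathcal I}(r):=r_i-Q_{i,\mathcal I}Q_{\mathcal I}^{-1}r_{\mathcal I}.$$

Eliminating $x_{\mathcal I}$ gives, for $\mathcal A=\mathcal N\setminus\mathcal I$,

$$y_i(\mathcal A)=\ell_{i,\mathcal I}(r),\qquad y_i(\mathcal A\setminus\{i\})=\frac{\ell_{i,\mathcal I}(r)}{q_{ii}-Q_{i,\mathcal I}Q_{\mathcal I}^{-1}Q_{\mathcal I,i}}.\tag{3}$$

The denominator is positive. Thus the signs of these forms determine $\Phi$, and each form affects the successors of exactly two sets.

The first two of the following examples are the building blocks of our constructions.

**Example 1.** Let

$$R=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad\rho=\begin{pmatrix}-2\\-1\\3\end{pmatrix},\qquad\sigma=\begin{pmatrix}-3\\1\\4\end{pmatrix}.$$

The instance $(R,\rho)$ is the one of Curtis et al. [4]. Table 1 shows that $(R,\rho)$, $(R,\sigma)$ and $(R,e)$ are nondegenerate, and it yields the successors in Table 2.

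| $i$ | $\mathcal I$ | form for $R$ | at $\rho$ | at $\sigma$ | at $e$ | form for $R'$ | at $\rho$ | at $\sigma$ |
|---|---|---|---|---|---|---|---|---|
| 1 | ∅ | $r_1$ | −2 | −3 | 1 | $r_1$ | −2 | −3 |
| 1 | {2} | $9r_1-5r_2$ | −13 | −32 | 4 | $35r_1-18r_2$ | −52 | −123 |
| 1 | {3} | $7r_1+5r_3$ | 1 | −1 | 12 | $19r_1+14r_3$ | 4 | −1 |
| 1 | {2,3} | $19r_1-5r_2+10r_3$ | −3 | −22 | 24 | $47r_1-13r_2+23r_3$ | −12 | −62 |
| 2 | ∅ | $r_2$ | −1 | 1 | 1 | $r_2$ | −1 | 1 |
| 2 | {1} | $-5r_1+4r_2$ | 6 | 19 | −1 | $-3r_1+2r_2$ | 4 | 11 |
| 2 | {3} | $7r_2+5r_3$ | 8 | 27 | 12 | $19r_2+17r_3$ | 32 | 87 |
| 2 | {1,3} | $-10r_1+3r_2-5r_3$ | 2 | 13 | −12 | $-13r_1+4r_2-6r_3$ | 4 | 19 |
| 3 | ∅ | $r_3$ | 3 | 4 | 1 | $r_3$ | 3 | 4 |
| 3 | {1} | $5r_1+4r_3$ | 2 | 1 | 9 | $7r_1+6r_3$ | 4 | 3 |
| 3 | {2} | $5r_2+9r_3$ | 22 | 41 | 14 | $17r_2+35r_3$ | 88 | 157 |
| 3 | {1,2} | $20r_1-5r_2+11r_3$ | −2 | −21 | 26 | $23r_1-6r_2+12r_3$ | −4 | −27 |

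Table 1: The forms $\ell_{i,\mathcal I}$, up to positive factors, for $R$ and for $R'=R-\frac14\rho\rho^\top$.

| $\mathcal B$ | $\Phi_{R,\rho}(\mathcal B)$ | $\Phi_{R,\sigma}(\mathcal B)$ | $u=x(\mathcal B)$ for $(R,\rho)$ | $u^\top(2\rho+\sigma)$ | $u^\top\sigma$ |
|---|---|---|---|---|---|
| {1,2,3} | {3} | {2,3} | (0, 0, 0) | 0 | 0 |
| {1,3} | {3} | {2,3} | (0, −1/9, 0) | 1/9 | −1/9 |
| {3} | {2} | {2} | (−13/11, 6/11, 0) | 85/11 | 45/11 |
| ∅ | {2} | {2} | (−3, 1, −1) | 10 | 6 |
| {2} | {1,2,3} | {2,3} | (1/3, 0, 2/3) | 13/3 | 5/3 |
| {1,2} | {1,2,3} | {2,3} | (0, 0, 3/7) | 30/7 | 12/7 |
| {2,3} | {2,3} | {2,3} | (−1/2, 0, 0) | 7/2 | 3/2 |
| {1} | {2,3} | {2,3} | (0, 4/19, 11/19) | 106/19 | 48/19 |

Table 2: Data for Examples 1 and 2.

The basin of $(R,\rho)$ consists of $\mathcal W_+=\{2,3\}$ and $\mathcal W_-=\{1\}$. These two sets are complementary. Moreover, every $\Phi_{R,e}(\mathcal B)$ contains $\{1,3\}$. For both signs $s\in\{+,-\}$ we obtain:

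- **(W1)** $\Phi_{R,s\rho}$ maps $\mathcal W_+$ and $\mathcal W_-$ to $\mathcal W_s$, and it maps no other set to $\mathcal W_+$ or $\mathcal W_-$.
- **(W2)** $\Phi_{R,se}$ maps no set to $\mathcal W_+$ or $\mathcal W_-$.

**Example 2.** Let

$$\hat R=\begin{pmatrix}R&\rho\\\rho^\top&4\end{pmatrix},\qquad\hat\rho=\begin{pmatrix}2\rho+\sigma\\8\end{pmatrix},\qquad\hat\sigma=\begin{pmatrix}\sigma\\-1/2\end{pmatrix}.$$

The matrix is positive definite because $\rho^\top R^{-1}\rho=2<4$. Take a right-hand side $(\tau,t)$ and a set $\mathcal B\subseteq\{1,2,3\}$.

- The first three entries of $y(\mathcal B\cup\{4\})$ form the vector $y(\mathcal B)$ of the instance $(R,\tau)$.
- After eliminating $x_4$, the first three entries of $y(\mathcal B)$ form the vector $y(\mathcal B)$ of the instance $(R',\tau-t\rho/4)$.
- By (3), the fourth entry has the sign of $t-u^\top\tau$ in both cases, with $u$ from Table 2.

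By Table 1, the forms for $R$ have the same signs at $2\rho+\sigma$ as at $\rho$. The forms for $R'$ have at $\sigma$, and also at $\sigma+\rho/8$, the signs that the forms for $R$ have at $\sigma$. Hence both instances are nondegenerate, and $(\hat R,\hat\rho)$ has the arcs

$$\{1,2,3,4\},\{1,3,4\}\to\{3,4\},\qquad\{3,4\},\{3\}\to\{2,4\},\qquad\{2,4\},\{1,2,4\}\to\{1,2,3,4\}.$$

The sets $\emptyset$ and $\{4\}$ go to $\{2\}$, and the remaining eight sets go to $\{2,3,4\}$. So the basin of $(\hat R,\hat\rho)$ has ten elements. The map $\Phi_{\hat R,\hat\sigma}$ takes only the values $\{2\}$ and $\{2,3\}$, and both lie in this basin.

The third example is the family from [9, Example 15]. Let $L$ be lower triangular, with ones on the diagonal and twos below it.

**Proposition 3.** *Let $n\ge2$, $Q=LL^\top$, $r=-e$ and $\mathcal A^*=\{2,\dots,n\}$. Then $i\in\Phi(\mathcal A)$ if and only if the number of indices $j<i$ outside $\mathcal A$ is odd. The transition graph consists of a loop at $\mathcal A^*$ and a complete binary tree with $2^n-1$ nodes whose root is mapped to $\mathcal A^*$. If $k$ is the first index at which $\mathcal A$ and $\mathcal A^*$ differ, then $\mathcal A$ reaches $\mathcal A^*$ in exactly $n+1-k$ steps.*

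*Proof.* We have $q_{ij}=4\min(i,j)-2$ for $i\ne j$ and $q_{ii}=4i-3$. Let $(x,\alpha)$ solve $KKT(\mathcal A)$ and set

$$v_i:=1+\sum_{j=1}^n\bigl(4\min(i,j)-2\bigr)x_j,\qquad i=0,\dots,n+1.$$

Then $v_0+v_1=2$ and $v_{n+1}=v_n$. For $i\in\mathcal N$ we have $v_i=x_i-\alpha_i$ and $v_{i-1}-2v_i+v_{i+1}=-4x_i$. Put $a_i=1$ for $i\in\mathcal A$ and $a_i=-1$ otherwise. It follows that

$$v_{i-1}=2a_iv_i-v_{i+1},\qquad y_i=-a_iv_i.$$

If $v_n=0$, then all $v_i$ vanish, which contradicts $v_0+v_1=2$. Downward induction now gives $a_iv_{i-1}/v_i\ge1$ for $i=n,\dots,1$. In particular $|v_0|\ge|v_1|$, so $v_0>0$. Hence $v_i$ has the sign $a_1\cdots a_i$, and $y_i$ has the sign $-a_1\cdots a_{i-1}$. This is the first claim, and it gives $\Phi(\mathcal A^*)=\mathcal A^*$.

Encode $\mathcal A$ by the incidence vector $d\in\mathbb F_2^n$ of its symmetric difference with $\mathcal A^*$. Then $\Phi$ becomes the linear map $d\mapsto(\sum_{j<i}d_j)_{i\in\mathcal N}$. This map moves the first nonzero entry one position to the right, which gives the number of steps. Its kernel is $\{0,e_n\}$ and its image is $\{d:d_1=0\}$. So the sets at distance $n$ from $\mathcal A^*$ have no predecessor, and all other sets have two. ∎

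## 3 Some basic properties of transition graphs

No nondegeneracy is assumed in this section. For each $i$ we introduce three functions on active sets, with values in $\{0,1\}$:

- $F_i(\mathcal A)=1$ if and only if $i\notin\mathcal A$;
- $U_i(\mathcal A)=1$ if and only if $i$ lies in both or in neither of $\mathcal A$ and $\Phi(\mathcal A)$;
- $L_i=1-U_i$.

**Lemma 4.** *Choose $c_i\in\{F_i,U_i,L_i\}$ for every $i$. Then exactly one set $\mathcal A$ satisfies $c_1(\mathcal A)\cdots c_n(\mathcal A)=1$.*

*Proof.* Minimize $J$ subject to $x_i\le0$ for the indices of type $U$ and $x_i\ge0$ for those of type $L$. Let $x^*$ be the unique minimizer and put $\alpha^*=r-Qx^*$.

The equation $U_i(\mathcal A)=1$ says that either $i\in\mathcal A$ and $\alpha_i>0$, or $i\notin\mathcal A$ and $x_i\le0$. The equation $L_i(\mathcal A)=1$ says that either $i\in\mathcal A$ and $\alpha_i\le0$, or $i\notin\mathcal A$ and $x_i>0$. The equation $F_i(\mathcal A)=1$ implies $\alpha_i=0$.

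If the product is one, the solution of $KKT(\mathcal A)$ therefore satisfies the optimality conditions of our problem and equals $(x^*,\alpha^*)$. This forces

$$\mathcal A=\{i\text{ of type }U:\alpha_i^*>0\}\cup\{i\text{ of type }L:x_i^*=0\}.$$

Conversely, $(x^*,\alpha^*)$ solves $KKT(\mathcal A)$ for this set, and then all $c_i(\mathcal A)$ equal one. ∎

The statement on cycles in the next lemma is due to Ben Gharbia and Gilbert [1].

**Lemma 5.** *The transition graph has exactly one loop and no cycle of length two. The SN-method terminates from $\mathcal A$ if and only if $\mathcal A$ lies in the component of the loop.*

*Proof.* Lemma 4 with $c_i=U_i$ for all $i$ shows that $\Phi$ has exactly one fixed point, namely $\{i:\alpha_i^*>0\}$. This set is optimal, and it is the successor of every optimal set. The claim on termination follows.

Suppose that $\Phi(\mathcal A)=\mathcal B$ and $\Phi(\mathcal B)=\mathcal A$, with corresponding solutions $(x,\alpha)$ and $(x',\alpha')$. For $i\in\mathcal A\setminus\mathcal B$ we have $x_i=\alpha_i'=0$ and $\alpha_i\le0<x_i'$. Hence $(x_i-x_i')(\alpha_i-\alpha_i')\ge0$. The same holds on $\mathcal B\setminus\mathcal A$ by symmetry, and the product vanishes for all other $i$. Summation gives $-(x-x')^\top Q(x-x')\ge0$. Thus the two solutions coincide, and $\mathcal B=\Phi(\mathcal A)=\Phi(\mathcal B)=\mathcal A$. ∎

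For nondegenerate data, the predecessors of a set correspond to the solutions of a linear complementarity problem with matrix $-DQD$, where $D$ is a diagonal sign matrix. This links the next lemma to the parity theory in [14]. We give a direct proof that also covers ties.

**Lemma 6.** *Every set $\mathcal T\subseteq\mathcal N$ has equally many predecessors of even and of odd cardinality. In particular, its in-degree is even.*

*Proof.* The function $U_i-F_i$ equals $(-1)^{F_i}$ if $i\in\Phi(\mathcal A)$, and zero otherwise. The function $L_i-F_i$ equals $(-1)^{F_i}$ if $i\notin\Phi(\mathcal A)$, and zero otherwise. Therefore

$$\sum_{\mathcal A:\ \Phi(\mathcal A)=\mathcal T}(-1)^{n-|\mathcal A|}=\sum_{\mathcal A}\ \prod_{i\in\mathcal T}(U_i-F_i)(\mathcal A)\prod_{i\notin\mathcal T}(L_i-F_i)(\mathcal A).$$

Expand the products. By Lemma 4, each of the resulting $2^n$ monomials sums to one over $\mathcal A$. The total is $(1-1)^n=0$. ∎

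We call a nonempty finite directed graph **admissible** if all out-degrees are one, all in-degrees are even, there is at most one loop, and there is no cycle of length two. By Lemmas 5 and 6, every nonempty union of components of a transition graph is admissible.

## 4 Instances with prescribed components

We realize an admissible graph in two stages. Its nodes are grouped into pairs with a common successor, and a first block of variables moves from pair to pair. A second block, with the matrix $R$ of Example 1, selects a node within the pair and diverts all unwanted active sets.

To keep track of condition numbers, we call an instance *tame* if it is nondegenerate and all eigenvalues of its matrix lie in the open interval $(1/32,24)$. This is an open condition, and it implies a spectral condition number below 768. The traces of $R,R^{-1},\hat R,\hat R^{-1}$ are $20,26,24,32$. Hence the instances with matrix $R$ or $\hat R$ in Examples 1 and 2 are tame.

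### 4.1 Coupling two instances

The following lemma realizes a case of the product construction of Schurr and Szabó [16] by a symmetric matrix.

**Lemma 7.** *Let $(P,p)$ be a tame instance of dimension $m$, with primal solutions $x(\mathcal A)$. Let $M$ be a matrix of order $d$ and let $g:\mathbb R^m\to\mathbb R^d$ be affine. Suppose that $(M,g(x(\mathcal A)))$ is a tame instance for every $\mathcal A$. Then there is a tame instance of dimension $m+d$ with*

$$\Phi(\mathcal A,\mathcal B)=\bigl(\Phi_{P,p}(\mathcal A),\ \Phi_{M,g(x(\mathcal A))}(\mathcal B)\bigr).\tag{4}$$

*Proof.* Write $g(x)=c-Kx$ and consider, for $\varepsilon>0$,

$$Q_\varepsilon=\begin{pmatrix}P&\varepsilon K^\top\\\varepsilon K&M\end{pmatrix},\qquad r_\varepsilon=\begin{pmatrix}p\\\varepsilon c\end{pmatrix}.$$

For small $\varepsilon$ the eigenvalues of $Q_\varepsilon$ lie in $(1/32,24)$. Write the primal and dual variables as $(x,\varepsilon x')$ and $(\alpha,\varepsilon\alpha')$. The equations become

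$$Px+\varepsilon^2K^\top x'+\alpha=p,\qquad Mx'+\alpha'=c-Kx.$$

Fix the active set $(\mathcal A,\mathcal B)$. At $\varepsilon=0$ the system is block triangular and nonsingular. The entries of $x+\alpha$ and $x'+\alpha'$ are then nonzero and have the signs described by (4). These signs persist for small $\varepsilon$, simultaneously for the finitely many active sets. ∎

### 4.2 Prescribing the arcs

As in the cycles of [1], we represent nodes by multiples of unit vectors. This leads to a nonsymmetric positive definite matrix, which we symmetrize by treating primal and dual variables together.

**Lemma 8.** *Let $m\ge1$ and let $h$ map $\{0,\dots,m\}$ to itself, with $h(0)=0$ and $h(h(j))\ne j$ for $j\ne0$. Then there is a tame instance $(P,p)$ of dimension $2m$ with distinct sets $\mathcal A_0,\dots,\mathcal A_m$ such that*

*(a) $\Phi(\mathcal A_j)=\mathcal A_{h(j)}$ for all $j$;*

*(b) for every other set $\mathcal A$, the points $x(\mathcal A_0),\dots,x(\mathcal A_m),x(\mathcal A)$ are affinely independent.*

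*Proof.* We use the indices $1,\dots,m,1',\dots,m'$. For $\mathcal K\subseteq\{1,\dots,m\}$ let

$$\mathcal A_{\mathcal K}:=\{i:1\le i\le m,\ i\notin\mathcal K\}\cup\{i':i\in\mathcal K\}.$$

Put $\mathcal A_0=\mathcal A_\emptyset$ and $\mathcal A_j=\mathcal A_{\{j\}}$ for $j\ge1$.

*Step 1: an instance satisfying (a).* Let $d_j$ be the number of steps that $h$ needs to take $j$ to a periodic point. For small $\delta>0$ define $w\in\mathbb R^m$ by $w_j=\delta^{-d_j}$. Define a skew-symmetric matrix $S$ of order $m$ by

$$s_{h(j),j}=-s_{j,h(j)}=(1+\delta)\,w_{h(j)}/w_j\qquad\text{whenever }h(j)\ne0,$$

with all other entries zero. This is consistent because $h(h(j))\ne j$.

As $\delta\to0$, the matrix $S$ tends to a direct sum of a zero matrix and matrices $\Pi-\Pi^\top$, where each $\Pi$ is a cyclic permutation matrix. We may thus assume $\|S\|_2<3$. Set

$$P=\begin{pmatrix}I-S^2&S\\-S&I\end{pmatrix}=\begin{pmatrix}I&S\\0&I\end{pmatrix}\begin{pmatrix}I&S\\0&I\end{pmatrix}^{\!\top},\qquad p=\begin{pmatrix}(I-S)w\\-w\end{pmatrix}.$$

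The triangular factor and its inverse have norm less than 4. So the eigenvalues of $P$ lie in $(1/16,16)$.

For any $\xi\in\mathbb R^m$ and $\eta=w-(I+S)\xi$, multiplication shows that

$$x=(\xi,-\eta),\qquad\alpha=(\eta,-\xi)$$

satisfy $Px+\alpha=p$. Here $y=(\xi+\eta,\,-\xi-\eta)$.

The choice $\xi=0$ solves $KKT(\mathcal A_0)$ and gives $y=(w,-w)$. Hence $\Phi(\mathcal A_0)=\mathcal A_0$.

The choice $\xi=w_je_j$ gives $\eta_j=0$ and solves $KKT(\mathcal A_j)$. Entry $j$ of $\xi+\eta$ is $w_j>0$, and entry $i\ne j$ is $w_i-s_{ij}w_j$. The latter equals $-\delta w_i$ if $i=h(j)$. Otherwise it is positive, because $s_{ij}\le0$. This proves (a). Since the vectors $y(\mathcal A_j)$ have no zero entry, (a) holds in a neighbourhood of $(P,p)$.

*Step 2: a perturbation satisfying (b).* Fix $\mathcal A\notin\{\mathcal A_0,\dots,\mathcal A_m\}$. Condition (b) for $\mathcal A$ says that a Gram determinant is nonzero. This determinant is a rational function of the entries of the symmetric matrix and the right-hand side. If it is nonzero for one instance, then it is nonzero on an open dense set of instances. We exhibit one such instance.

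For $(I,e)$, each $x(\mathcal A)$ is the incidence vector of the inactive set. The points $x(\mathcal A_j)$ are affinely independent, and their affine hull is

$$\{x:x_i+x_{i'}=1\text{ for }i=1,\dots,m\}.$$

So this instance works unless $\mathcal A=\mathcal A_{\mathcal K}$ with $|\mathcal K|\ge2$. In that case choose distinct $i,k\in\mathcal K$ and change the matrix entries $(i,k)$ and $(k,i)$ to $1/2$. No $\mathcal A_j$ leaves both $i$ and $k$ inactive, so the points $x(\mathcal A_j)$ are unchanged. But now $x_i(\mathcal A)+x_{i'}(\mathcal A)=2/3$, so $x(\mathcal A)$ lies outside the hull.

The finitely many open dense sets obtained in this way, together with the set of nondegenerate instances, have a common point arbitrarily close to the instance of Step 1. ∎

### 4.3 Excluding all other predecessors

**Lemma 9.** *Let $G$ be an admissible graph with $N$ nodes and a loop. Then $G$ is isomorphic to a union of components of the transition graph of a tame instance of dimension $N+1$.*

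*Proof.* Let $f$ be the successor map of $G$. Split the predecessors of every node into pairs. This partitions the nodes into pairs $V_0,\dots,V_m$ with $N=2m+2$, where $V_0$ contains the node with the loop. Name the nodes of $V_j$ as $(j,+)$ and $(j,-)$, and write their common successor as

$$f(j,\pm)=(h(j),s_j).$$

If $m=0$, then $G$ is the basin of $(R,\rho)$. So let $m\ge1$.

Clearly $h(0)=0$. Suppose that $h(j)=k$ and $h(k)=j$. Then $f$ maps the nodes $(k,s_j)$ and $(j,s_k)$ to each other. Since $G$ is admissible, both are the node with the loop, and $j=0$. Thus Lemma 8 applies and provides $(P,p)$ and $\mathcal A_0,\dots,\mathcal A_m$.

By (b), there is an affine map $g_0$ with $g_0(x(\mathcal A_j))=s_j\rho$ for all $j$. There is also a real affine function $\lambda$ that vanishes at all $x(\mathcal A_j)$ and at no other $x(\mathcal A)$. Indeed, within the space of affine functions vanishing at all $x(\mathcal A_j)$, each other set $\mathcal A$ excludes only a proper subspace. Define

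$$g(x):=g_0(x)+t\,\lambda(x)\,e.$$

Then $g(x(\mathcal A_j))=s_j\rho$. For every other $\mathcal A$, the vector $g(x(\mathcal A))/t$ tends to a nonzero multiple of $e$ as $t\to\infty$. For large $t$, the instance $(R,g(x(\mathcal A)))$ is therefore tame and has the successor map of $(R,e)$ or of $(R,-e)$.

Apply Lemma 7 with $M=R$. The resulting instance has dimension $2m+3=N+1$. Identify the node $(j,s)$ with the active set $(\mathcal A_j,\mathcal W_s)$. By (4), (a) and (W1),

$$\Phi(\mathcal A_j,\mathcal W_\pm)=(\mathcal A_{h(j)},\mathcal W_{s_j}).$$

So these $N$ sets carry a copy of $G$, and no arc leaves the copy.

Now suppose that $\Phi(\mathcal A,\mathcal B)$ belongs to the copy. Its second part is then $\mathcal W_+$ or $\mathcal W_-$. By (W2), $\mathcal A$ is one of the sets $\mathcal A_j$. By (W1), $\mathcal B$ is $\mathcal W_+$ or $\mathcal W_-$. Hence no arc enters the copy from outside. ∎

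An admissible graph without a loop can be extended by a component that consists of a loop and one further node. Lemmas 5, 6 and 9 therefore combine to give our main result.

**Theorem 10.** *A nonempty finite directed graph is isomorphic to a union of components of the transition graph of some problem (1) if and only if it is admissible. For an admissible graph with $N$ nodes, the problem can be chosen nondegenerate, with at most $N+3$ variables and with condition number below 768.*

**Remark 1.** The possible basins are thus exactly the rooted trees in which the root has an odd number of children and every other node has an even number, with a loop added at the root. By nondegeneracy, our realizations survive small perturbations of the data and do not depend on how ties are broken in (2).

**Remark 2.** It is essential that the theorem speaks of components. Nondegenerate P-matrix problems of dimension $n$ induce only $2^{O(n^3)}$ cube orientations [6], and the orientation determines $\Phi$. The number of nonisomorphic trees as in Remark 1 grows exponentially in the even number $N$ of nodes. So some of them require $\Omega(N^{1/3})$ variables in any nondegenerate realization. For large $N$, such a tree cannot be the entire transition graph of a nondegenerate instance.

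## 5 The number of successful starting sets

We now fix the dimension and ask how large the basin can be. The number of nodes in a component is the sum of its in-degrees, so it is even. A component other than the basin contains a cycle of at least three nodes, each with at least two predecessors. It therefore has at least six nodes. We use a discrete intermediate value argument to show that there is no further restriction.

**Lemma 11.** *Let $(M,r)$ and $(M,\tau)$ be tame instances of dimension $d$. Let $\beta$ be the size of the basin of $(M,r)$, and let $\gamma$ be the number of sets that $\Phi_{M,\tau}$ maps into this basin. For $m\ge0$, every even number between*

$$2^m\beta\qquad\text{and}\qquad\beta+(2^m-1)\gamma,$$

*inclusive, is the basin size of a tame instance of dimension $d+m$.*

*Proof.* The case $m=0$ is trivial, so let $m\ge1$.

We first perturb $M$, without changing $\Phi_{M,r}$ or $\Phi_{M,\tau}$, so that no inverse of a principal submatrix has a zero entry. This is possible because each such entry is a rational function of the symmetric matrix $M$ that is nonzero at $I+ee^\top$. By (3), $\ell_{i,\mathcal I}$ is a positive multiple of row $i$ of $M_{\mathcal I\cup\{i\}}^{-1}$. Two different forms thus have different supports or come from different rows of one invertible matrix. So no two forms are proportional.

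For $v\in\mathbb R^d$ let $c(v)$ be the number of sets that $\Phi_{M,v}$ maps into the basin of $(M,r)$. Then $c(r)=\beta$ and $c(\tau)=\gamma$.

Consider the instance $(I,e)$ of dimension $m$. Its points $x(\mathcal A)$ run through $\{0,1\}^m$. Every set is mapped to the full set, for which $x=0$. We couple this instance to $M$ through $g(z)=r+Kz$. Lemma 7 applies whenever $K\in\mathbb R^{d\times m}$ lies on none of the hyperplanes

$$\ell_{i,\mathcal I}(r+Kz)=0,\qquad z\in\{0,1\}^m\setminus\{0\}.\tag{5}$$

After one step the first block is fully active, and from then on the second block follows $\Phi_{M,r}$. Hence the basin of the coupled instance has size

$$B(K)=\sum_{z\in\{0,1\}^m}c(r+Kz).$$

We have $B(0)=2^m\beta$. For large $t$ we have $B(t\tau e^\top)=\beta+(2^m-1)\gamma$. Neither matrix lies on a hyperplane (5).

The normals of these hyperplanes are the rank-one matrices $\ell_{i,\mathcal I}\,z^\top$, and no two of them are proportional. After moving one endpoint slightly, the segment from $0$ to $t\tau e^\top$ therefore crosses the hyperplanes one at a time. At a crossing, one form changes its sign for one $z$. By (3), only two successors change, so $B$ changes by at most two. As $B$ is even between crossings, it takes every even value between its values at the endpoints. ∎

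First apply the lemma to $(R,\rho)$, with $\beta=2$ and $m=n-3$. By Example 1, $\tau=e$ gives $\gamma=0$ and $\tau=\sigma$ gives $\gamma=6$. We obtain all even numbers from $2$ to $3\cdot2^{n-2}-4$. For $n=3$ this already reaches $2^n-6$.

For $n\ge4$ apply it also to $(\hat R,\hat\rho)$, with $\tau=\hat\sigma$ and $m=n-4$. By Example 2, $\beta=10$ and $\gamma=16$. We obtain all even numbers from $10\cdot2^{n-4}$ to $2^n-6$. No even number is missed between the two ranges, because

$$10\cdot2^{n-4}\le3\cdot2^{n-2}-2.$$

Finally, the basin of $(I,e)$ has size $2^n$. This establishes the following theorem.

**Theorem 12.** *Let $n\ge3$. There is a problem (1) in $n$ variables on which the SN-method terminates from exactly $s$ starting sets if and only if*

$$s\in\{2,4,6,\dots,2^n-6\}\cup\{2^n\}.$$

*Each of these values is attained by a nondegenerate instance with condition number below 768.*

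**Remark 3.** A uniformly random starting set thus succeeds with probability at least $2^{1-n}$, and this bound is attained for every $n\ge3$. Uniform random restarts cannot replace safeguards such as those in [4, 9, 10], even at this moderate condition number.

## 6 Neighbouring sets with a common successor

By Lemma 6, every set shares its successor with some other set. The two may be far apart, as $\mathcal W_+$ and $\mathcal W_-$ are. We now show that some neighbouring sets always share a successor.

The proof uses a shortest distance, in the manner of Kelly's proof of the Sylvester–Gallai theorem. A comparison of lengths equivalent to one of the two cases below appears in the proof of Lemma 13 of Gao et al. [7]. We combine it with its dual.

**Theorem 13.** *For every problem (1) and every $k\in\{0,\dots,n-1\}$ there are a set $\mathcal A$ with $|\mathcal A|=k$ and an index $i\notin\mathcal A$ such that $\Phi(\mathcal A)=\Phi(\mathcal A\cup\{i\})$.*

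*Proof.* We use the inner product $u^\top Qv$ and its norm. Two vectors $u,v$ are orthogonal if $u$ vanishes on some index set and $Qv$ vanishes outside that set.

Among all pairs $(\mathcal A,i)$ with $|\mathcal A|=k$ and $i\notin\mathcal A$, choose one that minimizes $\|x(\mathcal A)-x(\mathcal A\cup\{i\})\|$. Let $(x,\alpha)$ and $(x',\alpha')$ be the solutions for $\mathcal A$ and $\mathcal A\cup\{i\}$. If $x=x'$, then $\alpha=\alpha'$ and we are done. Otherwise

$$x_i\ne0\qquad\text{and}\qquad\alpha_i'\ne0,\tag{6}$$

since if either vanished, one pair would solve both systems.

Suppose that the two successors differ in an index $j$. By (3), $j\ne i$. There is a point $z$ on the segment from $x$ to $x'$ such that $z_j+\zeta_j=0$, where $\zeta=r-Qz$. Along the segment, $z$ vanishes on $\mathcal A$ and $\zeta$ vanishes outside $\mathcal A\cup\{i\}$. It follows that $z_j=\zeta_j=0$.

*Case 1: $j\notin\mathcal A$.* Let $(x'',\alpha'')$ solve $KKT(\mathcal A\cup\{j\})$. Then $z-x''$ vanishes on $\mathcal A\cup\{j\}$, and $Q(x-x'')=\alpha''-\alpha$ vanishes outside this set. Hence

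$$\|x-x'\|^2\ge\|x-z\|^2=\|x-x''\|^2+\|x''-z\|^2.$$

Minimality forces $x''=z=x'$. Then $\alpha_i'=\alpha_i''=0$, contrary to (6).

*Case 2: $j\in\mathcal A$.* Let $(x'',\alpha'')$ solve $KKT(\mathcal C)$ for $\mathcal C=(\mathcal A\cup\{i\})\setminus\{j\}$. Then $x'-x''$ vanishes on $\mathcal C$, and $Q(z-x'')=\alpha''-\zeta$ vanishes outside $\mathcal C$. Hence

$$\|x'-x\|^2\ge\|x'-z\|^2=\|x'-x''\|^2+\|x''-z\|^2.$$

The pair $(\mathcal C,j)$ was a candidate in the minimization, so $x''=z=x$. Then $x_i=x_i''=0$, again contrary to (6). ∎

**Remark 4.** Let $\chi$ denote incidence vectors. A nondegenerate instance defines a unique sink orientation [18]. By a correspondence noted by Schurr [15] and proved in [3, Lemma 13], the cubes

$$2\chi(\mathcal A)+\chi(\Phi(\mathcal A))+4z+[0,2]^n,\qquad\mathcal A\subseteq\mathcal N,\ z\in\mathbb Z^n,$$

then tile $\mathbb R^n$. Two sets that differ in one index and have the same successor give cubes with a common facet. Keller conjectured that every tiling by translates of a cube contains such a pair. Lagarias and Shor [12] and Mackey [13] refuted this with periodic tilings, which correspond to abstract unique sink orientations. By Theorem 13, no counterexample comes from a nondegenerate problem (1). In the language of [3, 7], every D-cube of dimension $n$ has at least $n$ flippable edges.

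## 7 Conclusion

For strictly convex quadratic problems with one-sided bounds, we have determined all possible components of the transition graph of the SN-method, and all possible basin sizes in each dimension $n\ge3$. The three-dimensional example of Curtis et al. [4] is the key to both constructions.

Several questions remain. The worst-case number of variables needed for a nondegenerate realization of an admissible graph with $N$ nodes lies between $\Omega(N^{1/3})$ and $N+3$. Our proof of Theorem 13 uses symmetry, and we do not know whether the statement holds for all P-matrices. For box constraints we prove the parity law in the appendix, but we have no converse.

## A Appendix: The parity law for box constraints

Consider the constraints $a\le x\le b$ with $a_i<b_i$ for all $i$. A state is a pair $(\mathcal A,\mathcal E)$ of disjoint sets, and $\mathcal I$ is the complement of their union. The state determines $x$ and a multiplier $\mu$ by

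$$Qx+q+\mu=0,\qquad x_{\mathcal A}=b_{\mathcal A},\qquad x_{\mathcal E}=a_{\mathcal E},\qquad\mu_{\mathcal I}=0.$$

The update rule (20) of [9] is

$$\mathcal A^+=\{i\in\mathcal I:x_i\ge b_i\}\cup\{i\in\mathcal A:\mu_i\ge0\},\qquad\mathcal E^+=\{i\in\mathcal I:x_i\le a_i\}\cup\{i\in\mathcal E:\mu_i\le0\}.$$

There are $3^n$ states, so some in-degree must be odd. It turns out that the exception is always the same state.

**Theorem 14.** *For every strictly convex quadratic problem with box constraints as above, the state $(\emptyset,\emptyset)$ has an odd number of predecessors under this rule. Every other state has an even number of predecessors.*

*Proof.* Let $A_i,E_i,F_i$ indicate whether $i$ lies in $\mathcal A,\mathcal E,\mathcal I$. Let $A_i^+,E_i^+,F_i^+$ be the corresponding indicators for the successor. Define

$$U_i=A_iA_i^++F_i(1-A_i^+),\qquad L_i=E_iE_i^++F_i(1-E_i^+),\qquad D_i=A_iA_i^++E_iE_i^++F_iF_i^+.$$

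With the six functions $A_i,E_i,F_i,U_i,L_i,D_i$ we associate, in this order, the constraints

$$x_i=b_i,\qquad x_i=a_i,\qquad x_i\in\mathbb R,\qquad x_i\le b_i,\qquad x_i\ge a_i,\qquad a_i\le x_i\le b_i.$$

Choose one function for each $i$, and let $x^*$ minimize $J$ under the associated constraints. If all chosen functions equal one at a state, then its pair $(x,\mu)$ satisfies the optimality conditions, so $x=x^*$. Moreover, $i$ is then active at a bound exactly if that bound occurs in the chosen constraint and $x_i^*$ attains it. Conversely, the state described in this way makes all chosen functions equal to one. So every such product of $n$ functions sums to one over all states.

No index moves directly from one bound to the other. This gives

$$(-1)^{F_i}A_i^+=U_i-F_i,\qquad(-1)^{F_i}E_i^+=L_i-F_i,\qquad(-1)^{F_i}F_i^+=A_i+E_i-D_i.$$

The coefficients on the three right-hand sides sum to $0$, $0$ and $1$. For a given target state, multiply the appropriate identities over all $i$, expand, and sum over all states. The sum of $(-1)^{|\mathcal I|}$ over the predecessors of the target is then one if the target is $(\emptyset,\emptyset)$, and zero otherwise. ∎
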